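# Sharp Drift Thresholds for Learning a Shallow Transformer Using Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine **how far the weights of a shallow Transformer can drift** from a known reference point before the model stops being efficiently learnable. The input distribution is arbitrary, with tokens in the unit ball. Labels lie in $[-1,1]$, their conditional mean belongs to the class, and the loss is squared. Lower bounds are for *statistical query (SQ)* algorithms. We add the components of the model in three stages.

- (a) For **one softmax head** with a linear readout and attention drift $R$, a stochastic gradient method on a random-feature student reaches expected excess true loss $20e^{2R}/\sqrt N$ from $N$ examples, for every sequence length and dimension. No SQ algorithm has cost $2^{o(R)}$ times a polynomial.
- (b) With **average pooling**, the cost of accuracy $\epsilon$ lies between $\epsilon^{-\Omega(R)}$ and $\epsilon^{-O(R^2)}$, for each large $R$ as $\epsilon\to0$, up to factors polynomial in the input size.
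- (c) With a **ReLU layer** of width $d_m$ and LeCun initialization, the ball of radius $d_m^{-1/4-\gamma}$ is learnable in polynomial time at every fixed accuracy. For suitable input dimensions, the ball of radius $d_m^{-1/4+\gamma}$ is not learnable at polynomial SQ cost. Here $\gamma>0$ is any small constant.

The largest drift compatible with polynomial SQ cost is therefore logarithmic in the problem size, constant, and $d_m^{-1/4+o(1)}$, respectively.

## 1 Introduction

Transformers are the standard architecture for language and vision. Much of their theory, and much of their use in fine-tuning, concerns weights that stay near a known starting point. It is natural to ask what this closeness guarantees.

Norm-based bounds give a statistical answer: a small ball of weights has a small generalization gap. They do not say whether a good predictor can be found. For wide fully connected networks, Arora et al. (2019) and Cao & Gu (2019) supply that part and bound the *true loss* before training begins. Mwigo & Dasgupta pursue the same goal for a shallow Transformer made of a softmax head, a ReLU layer and average pooling. They define a *bounded-drift* class, identify it with the lazy regime, and leave guarantees beyond that regime open.

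Their programme raises a basic question. For which radii does the bounded-drift class admit a true-loss guarantee from *some* efficient algorithm, on every input distribution? Each component of the model turns out to change the answer. In the table, $M$ bounds the dimension, the sequence length and the inverse accuracy.

| Model | Drift measured on | Polynomial time | No polynomial SQ algorithm |
|---|---|---|---|
| Softmax head | attention matrix | $R=O(\log M)$ | $R=\omega(\log M)$ |
| with pooling | attention matrix | $R=O(1)$ | $R=\omega(1)$ |
| with pooling and ReLU, at fixed accuracy | all weights | $R\le d_m^{-1/4-\gamma}$ | $R\ge d_m^{-1/4+\gamma}$ |

We first define the three classes. We then give a stochastic gradient method for each, and finally show that each class contains exact copies of scaled parity functions once its radius passes the threshold.

*Our main contribution is this set of matching thresholds, for realizable regression with bounded tokens and labels. It includes a distribution-free algorithm for a softmax head whose exponential dependence on the drift is optimal among SQ algorithms. This algorithm remains polynomial at radii where every lazy model needs superpolynomial weights.*

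## 2 Related Work

**Generalization bounds for Transformers.** Edelman et al. (2022), Trauger & Tewari (2024) and Yang et al. (2026) bound the sample complexity of Transformer classes. Our classes all have polynomial sample complexity, so the thresholds here are computational.

**Optimization-aware bounds.** Wu et al. (2023) prove global convergence for the architecture we study, and Mwigo & Dasgupta combine this with a Rademacher bound. Fu et al. (2023) analyze random-feature attention. Arda et al. (2026) analyze projected gradient descent for targets in the tangent-kernel space.

**Learning attention.** Chen & Li (2024) learn multi-head softmax attention on uniform Boolean inputs under non-degeneracy conditions. Their lower bounds concern a growing number of heads. Goel et al. (2026) and Zhang et al. (2026) prove convergence for specific data models. Bhattamishra et al. (2026) let the learner choose its inputs. Yau et al. (2024) learn attention without the softmax. We know of no earlier distribution-free algorithm for a softmax head that is polynomial at logarithmic norm. Alman & Song (2023) give an analogous norm threshold for *evaluating* attention quickly.

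**Techniques.** Our first algorithm uses the perceptron argument of Novikoff (1962). It is related to the GLMtron (Kakade et al., 2011) and the Alphatron (Goel & Klivans, 2019), which learn a monotone function of one linear form. We learn a ratio of two linear forms, using the features of Rahimi & Recht (2007), which Peng et al. (2021) applied to attention. Our second algorithm extrapolates added noise to zero, as in Cook & Stefanski (1994).

The hardness of parities is due to Kearns (1998) and Blum et al. (1994). Song et al. (2017) build hard periodic functions from shifted sigmoids. For a single neuron, Shalev-Shwartz et al. (2011) give kernel upper bounds and Yehudai & Shamir (2019) give kernel lower bounds. Hron et al. (2020) observe that a single head stays random at infinite width, and Liu et al. (2020) show that bottlenecks obstruct linearization.

**Positioning of the present work.** We fix neither a data model nor a training algorithm, and we locate the radius at which efficient learning ends.

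## 3 Preliminaries

### 3.1 Problem Setup

#### 3.1.1 Training Examples

Examples $(X,y)$ are drawn independently from a distribution $\mathcal D$. The rows $x_1,\dots,x_{d_s}\in\mathbb R^d$ of $X$ are the tokens.

**Assumption 1.** *Almost surely $\|x_j\|\le1$ for all $j$ and $|y|\le 1$. The function $f^*(X)=\mathbb E[y\mid X]$ belongs to the class being learned.*

#### 3.1.2 Model

Write $\sigma_s$ for the softmax and $\sigma_r$ for the ReLU. For $A\in\mathbb R^{d\times d}$, the attention weights and output of query $i$ are
$$\beta_i(A)=\sigma_s(XAx_i),\qquad h_i(X;A)=X^\top\beta_i(A),$$
so $\|h_i\|\le1$. The Transformer of Wu et al. (2023) and Mwigo & Dasgupta is
$$f_\theta(X)=\frac1{d_s}\sum_{i=1}^{d_s}w_O^\top\sigma_r\big(W_Vh_i(X;A)\big),\qquad A=\frac{W_K^\top W_Q}{\sqrt{d_m}}.$$
Its parameters $\theta$ are $W_Q,W_K,W_V\in\mathbb R^{d_m\times d}$ and $w_O\in\mathbb R^{d_m}$.

#### 3.1.3 Initialization

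Under LeCun initialization $\theta^0$, all entries are independent centered Gaussians. Their variance is $1/d$ in the three matrices and $1/d_m$ in $w_O$.

#### 3.1.4 True Loss

We use $\mathcal L_{\mathcal D}(f)=\mathbb E(f(X)-y)^2$. The excess true loss is
$$\mathcal E(f)=\mathcal L_{\mathcal D}(f)-\mathcal L_{\mathcal D}(f^*)=\mathbb E\big(f(X)-f^*(X)\big)^2 .$$
An algorithm *learns a class to accuracy $\epsilon$* if, for every $\mathcal D$ satisfying Assumption 1, it returns $\hat f$ with $\mathcal E(\hat f)\le\epsilon$ with probability at least $1/2$. By Markov's inequality, $\mathbb E\,\mathcal E(\hat f)\le\epsilon/2$ suffices. The algorithm knows the class, and $\hat f$ need not belong to it. Time counts real arithmetic operations, including those needed to evaluate $\hat f$. The letters $c,C$ denote positive absolute constants.

### 3.2 Stochastic gradient descent for linear models

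The following bound is standard.

**Lemma 2.** *Let $\|\Phi(X)\|\le1$, $f_w=\langle w,\Phi\rangle$ and $N\ge4$. Run $w^{t+1}=w^t-\eta(f_{w^t}(X_t)-y_t)\Phi(X_t)$ on fresh examples with $\eta=N^{-1/2}$, and let $\hat f$ be the average of $f_{w^0},\dots,f_{w^{N-1}}$. Then for every $w^*$,*
$$\mathbb E\,\mathcal E(\hat f)\le2\mathcal E(f_{w^*})+\frac{2(\|w^*-w^0\|^2+1)}{\sqrt N}.$$

*Proof.* For $f=f_{w^t}$,
$$2\,\mathbb E(f-y)(f-f_{w^*})=2\,\mathbb E(f-f^*)(f-f_{w^*})\ge\mathcal E(f)-\mathcal E(f_{w^*}),$$
and $\mathbb E(f-y)^2\le\mathcal E(f)+1$. So in expectation $\|w^t-w^*\|^2$ decreases by at least $\eta(1-\eta)\mathcal E(f)-\eta\mathcal E(f_{w^*})-\eta^2$. Sum over $t$, use $\eta\le1/2$, and apply Jensen's inequality. $\square$

### 3.3 Statistical queries

An SQ algorithm adaptively submits $q$ functions $\psi(X,y)\in[-1,1]$ and receives their means up to an adversarial error $\tau$. Its *cost* is $q/\tau^2$. This model includes gradient descent on any architecture when bounded population gradients are known to a given precision.

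Lemma 2 has an SQ version. Its proof remains valid if each gradient is replaced by its mean. The mean step is a nonexpansive map, so gradient errors of norm $\tau'$ move the iterates by at most $N\eta\tau'$. Querying each coordinate therefore gives polynomial cost.

For $s,z\in\{0,1\}^n$, let $\chi_s(z)=(-1)^{\langle s,z\rangle}$. A class *contains $n$-bit parities with amplitude $b\in(0,\frac12]$* if there is a map $z\mapsto X(z)$, with tokens in the unit ball, such that for every $s$ some member $f_s$ satisfies $f_s(X(z))=b\chi_s(z)$ for all $z$.

*Learning parity with noise (LPN)* is the problem of finding $s$ from uniform $z$ with labels $y=\pm1$ of conditional mean $\chi_s(z)/2$. The next lemma is also standard.

**Lemma 3.** *Suppose a class contains $n$-bit parities with amplitude $b$. Learning it to accuracy $b^2/4$ has SQ cost at least $2^{n-1}-1$. Moreover, any algorithm that learns it to this accuracy solves LPN with constant probability. The time needed is polynomial in $n$, $1/b$, the algorithm's running time and the time to compute $X(z)$.*

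*Proof.* Let $z$ be uniform and let $y=\pm1$ have conditional mean $b\chi_s(z)$. Write a query as $\psi_0(z)+y\psi_1(z)$ with $|\psi_1|\le1$. The answer $\mathbb E\psi_0$ is valid unless $|\mathbb E\psi_1\chi_s|>\tau$. By Parseval's identity this happens for at most $\tau^{-2}$ secrets $s$.

Fix the algorithm's coins and give this answer whenever it is valid. All but $q\tau^{-2}$ secrets lead to the same output. That output is within $L^2$ distance $b/2$ of at most one $b\chi_s$. Hence $1/2\le(q\tau^{-2}+1)2^{-n}$.

For the second claim, keep each LPN label with probability $2b$ and otherwise replace it by a random sign. A successful output, clipped to $[-1,1]$, has Fourier coefficient at least $b/2$ at $s$. The algorithm of Goldreich & Levin (1989) lists all such coefficients with $\mathrm{poly}(n,1/b)$ evaluations. Fresh examples identify $s$ in the list. $\square$

## 4 Results

We define the classes, prove the upper bounds, prove the lower bounds, and then combine them.

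### 4.1 Defining three classes of models with bounded drift

Fix a reference matrix $A^0$, which may be random or pretrained, and a radius $R>0$. Define
$$\begin{aligned}
\mathcal A_R&=\{X\mapsto v^\top h_1(X;A):\ \|A-A^0\|_F\le R,\ \|v\|\le1\},\\
\mathcal P_R&=\{X\mapsto v^\top \bar h(X;A):\ \|A-A^0\|_F\le R,\ \|v\|\le1\},\qquad \bar h=\tfrac1{d_s}\textstyle\sum_ih_i,\\
\mathcal F_R^{\theta^0}&=\{f_\theta:\ \|\theta-\theta^0\|_2\le R\}.
\end{aligned}$$
The first class reads one token, as with a classification token. The second pools over all tokens. The third is the bounded-drift class of Mwigo & Dasgupta.

### 4.2 Upper bounding the true loss

***One softmax head.*** The student learns the numerator and the normalizer of the softmax separately. Draw independent standard Gaussian matrices $\Omega_1,\dots,\Omega_H\in\mathbb R^{d\times d}$ and set
$$\phi(x,x')=\frac{e^{R(\|x\|^2\|x'\|^2-1)/2}}{\sqrt H}\Big(\cos(\sqrt R\,x^\top\Omega_hx'),\ \sin(\sqrt R\,x^\top\Omega_hx')\Big)_{h\le H}\in\mathbb R^{2H}.$$
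With $p=\beta_1(A^0)$, define
$$\Phi_0(X)=\sum_jp_j\,\phi(x_j,x_1),\qquad\Phi_1(X)=\sum_jp_j\,\phi(x_j,x_1)\,x_j^\top .$$
Both have Euclidean norm at most one. The student has parameters $\vartheta=(W,u)$ and computes $P=\langle W,\Phi_1\rangle$ and $Q=\langle u,\Phi_0\rangle$.

**Input:** $N$ examples. Initialize $\vartheta^0=0$. For each example in turn:

- If $|P|<2Q$, predict $f=P/Q$ and set $(c_1,c_0)=(y-f)\,(1,-f)$.
- Otherwise, predict $f=0$ and set $(c_1,c_0)=(-\operatorname{sgn}P,\ 2)$.
- Add $g=(c_1\Phi_1,\ c_0\Phi_0)$ to $\vartheta$.

**Output:** the average $\hat f$ of the predictors $f_0,\dots,f_{N-1}$ defined by $\vartheta^0,\dots,\vartheta^{N-1}$.

The first case is a gradient step on $\frac12(f-y)^2$ with step size $Q$. The second is a subgradient step on the penalty $|P|-2Q$.

**Lemma 4.** *Under Assumption 1 for $\mathcal A_R$, and for every $A^0$, $d$ and $d_s$,*
$$\mathbb E\,\mathcal E(\hat f)\le10\,e^{2R}\Big(\frac1{\sqrt N}+\frac1{\sqrt H}\Big).$$

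*Proof.* Let $f^*$ have parameters $A^0+\Delta$ and $v$. Then $f^*=P^*/Q^*$, where
$$Q^*=\sum_jp_je^{x_j^\top\Delta x_1}\ge e^{-R},\qquad P^*=\sum_jp_je^{x_j^\top\Delta x_1}\,v^\top x_j .$$

*A comparison point.* Put $U=\Delta/R$, so that $\|U\|_F\le1$. Let
$$u^*=\frac{e^{R(\|U\|_F^2+1)/2}}{\sqrt H}\Big(\cos(\sqrt R\langle\Omega_h,U\rangle),\ \sin(\sqrt R\langle\Omega_h,U\rangle)\Big)_{h\le H}.$$
With $Z=x_jx_1^\top$,
$$\langle u^*,\phi(x_j,x_1)\rangle=e^{R(\|Z\|_F^2+\|U\|_F^2)/2}\,\frac1H\sum_h\cos\big(\sqrt R\langle\Omega_h,Z-U\rangle\big).$$
Each cosine has mean $e^{-R\|Z-U\|_F^2/2}$. So this inner product has mean $e^{R\langle Z,U\rangle}=e^{x_j^\top\Delta x_1}$ and standard deviation at most $e^R/\sqrt H$.

Set $\vartheta^*=(u^*v^\top,u^*)$, which has norm at most $\sqrt2e^R$. Its numerator and normalizer differ from $P^*$ and $Q^*$ by at most
$$\xi(X)=\sum_jp_j\big|\langle u^*,\phi(x_j,x_1)\rangle-e^{x_j^\top\Delta x_1}\big|,\qquad\mathbb E\,\xi\le e^R/\sqrt H .$$

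*The norm grows slowly.* We have $\langle\vartheta,g\rangle=c_1P+c_0Q$. This is zero in the first case and equals $2Q-|P|\le0$ in the second. Also $|c_1|\le3$ and $|c_0|\le6$, so $\|g\|^2\le45$. Hence $\|\vartheta^N\|^2\le45N$.

*The correlation grows with the error.* We have $\langle\vartheta^*,g\rangle\ge Q^*(c_1f^*+c_0)-9\xi$. Condition on the features, the past and $X$. In the first case, $c_1f^*+c_0=(y-f)(f^*-f)$ has mean $(f^*-f)^2$. In the second, it is at least $1\ge(f^*-f)^2$. Summing over the steps,
$$e^{-R}\sum_{t<N}\mathbb E\,\mathcal E(f_t)-\frac{9Ne^R}{\sqrt H}\le\mathbb E\langle\vartheta^*,\vartheta^N\rangle\le\sqrt{90N}\,e^R .$$
Jensen's inequality finishes the proof. $\square$

This method also has an SQ version. Replace $g$ by any vector within $\tau'$ of its mean. Induction gives $\|\vartheta^t\|\le\sqrt{45t}+t\tau'$, and each step loses at most $\sqrt2e^R\tau'$ in correlation. The bound grows by at most $3e^{2R}\tau'$.

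***Average pooling.*** A pooled output is a sum of ratios with different normalizers, so the preceding argument does not apply. We use a softmax student with many frozen heads.

For an integer $k\ge1$, define the noise levels $\lambda_l=l/(8k^{3/2})$ for $l=k,\dots,2k-1$. Independently for each $h\le H$, draw a uniform level $l_h$ and a standard Gaussian matrix $G_h$, and put $\omega_h=\lambda_{l_h}G_h$. We train the value vectors by Lemma 2, starting from zero, with
$$\Phi(X)=H^{-1/2}\big(\bar h(X;A^0+\omega_h)\big)_{h\le H}.$$

**Lemma 5.** *Let Assumption 1 hold for $\mathcal P_R$. Let $0<\epsilon<1$ and $k=\lceil\log_2(4/\sqrt\epsilon)\rceil$. There are $H,N\le(2/\epsilon)^{C(1+R^2)}$, depending only on $R$ and $\epsilon$, for which $\mathbb E\,\mathcal E(\hat f)\le\epsilon$.*

*Proof.* Let $f^*$ have parameters $A^*=A^0+\Delta$ and $v$. Fix $X$ and put
$$\Psi(\lambda)=\mathbb E_G\,v^\top\bar h(X;A^*+\lambda G),$$
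so that $\Psi(0)=f^*(X)$.

*Derivatives.* Fix a query $i$, and let $p=\beta_i(A^*)$ and $g_j=x_j^\top Gx_i$. Each $g_j$ is a centered Gaussian of variance at most one. The output of this query is $F=P/Q$, where
$$Q(\lambda)=\sum_jp_je^{\lambda g_j},\qquad P(\lambda)=\sum_jp_je^{\lambda g_j}v^\top x_j .$$
Define $\mu\ge0$ by $\mu^k=\sum_jp_je^{\lambda g_j}|g_j|^k/Q$. For $r\le k$, both $|P^{(r)}|/Q$ and $|Q^{(r)}|/Q$ are at most $\mu^r$. Leibniz's rule for $FQ=P$ gives
$$|F^{(r)}|\le\mu^r+\sum_{a=1}^r\binom ra\mu^a|F^{(r-a)}|,$$
so $|F^{(r)}|\le r!\,(2\mu)^r$ by induction.

Jensen's inequality gives $Q\ge e^{\lambda\bar g}$ with $\bar g=\sum_jp_jg_j$. The variance of $g_j-\bar g$ is at most $4$, and $\mathbb Eg_j^{2k}\le k^k$. By Cauchy–Schwarz, for $0\le\lambda\le1/4$,
$$\mathbb E\mu^k\le\sum_jp_j\,\mathbb E\big[|g_j|^ke^{\lambda(g_j-\bar g)}\big]\le k^{k/2}e^{4\lambda^2}\le2k^{k/2}.$$
Since $\mu\le\max_j|g_j|$, we may differentiate under the expectation. Averaging over queries gives $|\Psi^{(k)}|\le2\,k!\,(2\sqrt k)^k$ on $[0,1/4]$.

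*Extrapolation.* Let $a_l$ be the Lagrange weights that extrapolate from the nodes $\lambda_l$ to $0$. All nodes are at most $1/(4\sqrt k)$, so the interpolation remainder formula gives
$$\Big|\Psi(0)-\sum_la_l\Psi(\lambda_l)\Big|\le2^{1-k}\le\sqrt\epsilon/2 .$$
Also $|a_l|\le(2k)^{k-1}/\big((l-k)!\,(2k-1-l)!\big)$, which gives $\sum_l|a_l|\le(4e)^k$.

*Change of measure.* For a head with level $l$ and perturbation $\omega$, set
$$\rho=k\,a_l\exp\Big(\frac{\langle\omega,\Delta\rangle}{\lambda_l^2}-\frac{\|\Delta\|_F^2}{2\lambda_l^2}\Big).$$
The exponential shifts the mean of $\omega$ to $\Delta$. Therefore
$$\mathbb E\big[\rho\,v^\top\bar h(X;A^0+\omega)\big]=\sum_la_l\Psi(\lambda_l),\qquad\mathbb E\rho^2\le B:=k(4e)^{2k}e^{64kR^2}.$$
Take $w^*=H^{-1/2}(\rho_hv)_{h\le H}$. Then $\mathbb E\|w^*\|^2\le B$ and $\mathbb E\,\mathcal E(f_{w^*})\le\epsilon/4+B/H$. Apply Lemma 2 with $H=\lceil8B/\epsilon\rceil$ and $N=\lceil(8(B+1)/\epsilon)^2\rceil$. $\square$

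***The full model.*** Here $A^0$ is the attention matrix of $\theta^0$. Let $F^0(X)=\frac1{d_s}\sum_i\sigma_r(W_V^0h_i(X;A^0))$ be the last hidden layer at initialization.

**Lemma 6.** *Let $d\le d_m$ and $R\le1$. With probability $1-o(1)$ over $\theta^0$ as $d_m\to\infty$, every $f_\theta\in\mathcal F_R^{\theta^0}$ and every $X$ with tokens in the unit ball satisfy*
$$|f_\theta(X)-w_O^\top F^0(X)|\le C\Big(R\sqrt{\log d_m}+\frac{R^2\sqrt{d_m}}d\Big).$$
*On this event and under Assumption 1, stochastic gradient descent on $w_O$ alone achieves*
$$\mathbb E\,\mathcal E(\hat f)\le C\Big(R^2\log d_m+\frac{R^4d_m}{d^2}+\frac{1+R^2d_m}{\sqrt N}\Big).$$

*Proof.* Put $\nu=3\sqrt{d_m/d}$. With probability $1-o(1)$, the three initial matrices have spectral norm at most $\nu$, and $\|w_O^0\|\le2$.

The function $g_0(h)=w_O^{0\top}\sigma_r(W_V^0h)$ is continuous and linear on each of at most $(d_m+1)^d$ cells. Given $W_V^0$, its gradient on a cell is a centered Gaussian with covariance at most $(9/d)I$. Gaussian concentration and a union bound show that $g_0$ is $C\sqrt{\log d_m}$-Lipschitz with probability $1-o(1)$.

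Inside the ball, $\|A-A^0\|_2\le(2R\nu+R^2)/\sqrt{d_m}\le7R/\sqrt d$. The Jacobian of $a\mapsto X^\top\sigma_s(Xa)$ is a covariance matrix of tokens, so its norm is at most one. Hence $h=h_i(X;A)$ and $h^0=h_i(X;A^0)$ differ by at most $7R/\sqrt d$.

The error for query $i$ equals
$$w_O^\top\big[\sigma_r(W_Vh)-\sigma_r(W_V^0h)\big]+(w_O-w_O^0)^\top\big[\sigma_r(W_V^0h)-\sigma_r(W_V^0h^0)\big]+\big[g_0(h)-g_0(h^0)\big].$$
In absolute value these terms are at most $3R$, $7R^2\nu/\sqrt d$ and $CR\sqrt{\log d_m}$. This proves the first claim. For the second, apply Lemma 2 with $\Phi=F^0/\nu$, $w^0=\nu w_O^0$, and $w^*$ equal to $\nu$ times the output vector of $f^*$. $\square$

### 4.3 Lower bounding the cost of learning

We now embed parities in each class. The embeddings must be exact, because even a small approximation error could reveal the secret.

**Lemma 7.** *Let $k,r\ge1$, $n=kr$ and $A^0=0$. For $d=n+3$, $d_s=(k+1)^r$ and $R\ge27k^2r$, the class $\mathcal A_R$ contains $n$-bit parities with amplitude $2^{-r-1}$.*

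*Proof.* Split $s$ and $z$ into $r$ blocks of length $k$. Put $\ell_a=\langle s^{(a)},z^{(a)}\rangle\in\{0,\dots,k\}$.

Let $\Pi$ be the stochastic matrix on $\{0,\dots,k\}$ with $\Pi_{\ell j}\propto e^{-3(j-\ell)^2}$. Its diagonal entries exceed $0.9$, so $\|I-\Pi\|_{\infty\to\infty}\le0.2$. Hence some $\nu\in[-1,1]^{k+1}$ satisfies $(\Pi\nu)_\ell=(-1)^\ell/2$ for all $\ell$.

Use one token for each $j\in\{0,\dots,k\}^r$:
$$x_j=\frac12\Big(1,\ \ \prod_a\nu_{j_a},\ \ \frac{\sum_aj_a^2}{k^2r},\ \ \frac{(j_az^{(a)})_{a\le r}}{k\sqrt n}\Big).$$
Each of the four parts has norm at most one, so $\|x_j\|\le1$. Take $v=e_2$ and $A=ue_1^\top$, where $u=(0,0,-12k^2r,24k\sqrt n\,s)$. Then $\|A\|_F\le27k^2r$.

The logit of token $j$ is $\sum_a(6j_a\ell_a-3j_a^2)$, so its attention weight is $\prod_a\Pi_{\ell_aj_a}$. The output is $\frac12\prod_a(\Pi\nu)_{\ell_a}=2^{-r-1}\chi_s(z)$. $\square$

Pooling allows different queries to examine different values of $\langle s,z\rangle$, which saves most of the drift.

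**Lemma 8.** *Let $n\ge1$, $0<\kappa\le1$ and $A^0=0$. For $d=2n+5$, $d_s=4(n+1)$ and $R\ge9\kappa n+6$, the class $\mathcal P_R$ contains $n$-bit parities with amplitude*
$$b=\frac{e^{-10/\kappa}}{8(n+1)^3}.$$

*Proof.* Put $K=n+1$, $\xi=K^{-1/2}$ and $\ell=\langle s,z\rangle$. We choose $\nu\in[-1,1]^K$ below. Index the tokens by $(j,a,a')\in\{0,\dots,n\}\times\{0,1\}^2$. Write $t=a-a'$, and let $\mathbf 1_j\in\mathbb R^K$ be the indicator of $j$. Set
$$x_{j,a,a'}=\frac1{\sqrt6}\Big(1,\ \ \frac jn,\ \ t,\ \ aa'\nu_j,\ \ \frac{tz}{\sqrt n},\ \ \mathbf 1_j\Big).$$
Take $v=e_4$. With respect to these six parts, let the only nonzero blocks of $A$ be
$$A_{51}=6\kappa\sqrt n\,s,\qquad A_{32}=-6\kappa n,\qquad A_{66}=6\xi I .$$
Then $\|A\|_F\le9\kappa n+6$.

A query with first index $i$ gives the key $(j,a,a')$ the logit $\kappa t(\ell-i)+\xi\,\mathbb 1[i=j]$. The softmax therefore factorizes.

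- The index $j$ has law given by row $i$ of $B=\big(\mathbf 1\mathbf 1^\top+(e^\xi-1)I\big)/(n+e^\xi)$.
- The event $a=a'=1$ has probability $T_{\ell i}=S(\kappa(\ell-i))$, where $S(x)=1/(2+2\cosh x)$.

The pooled output is $(TB\nu)_\ell/(\sqrt6K)$.

We have $B\succeq\frac13K^{-3/2}I$. The function $S$ is the logistic density. Its Fourier transform $\hat S(\omega)=\pi\omega/\sinh(\pi\omega)$ is positive and decreasing in $|\omega|$. Restricting the integral to $|\omega|\le\pi/\kappa$ gives
$$w^\top Tw=\frac1{2\pi}\int\hat S(\omega)\Big|\sum_jw_je^{\mathrm i\kappa\omega j}\Big|^2d\omega\ \ge\ \frac{\hat S(\pi/\kappa)}\kappa\|w\|^2\ \ge\ e^{-10/\kappa}\|w\|^2 .$$
So the system $(TB\nu)_\ell=\sqrt6Kb(-1)^\ell$, for $0\le\ell\le n$, has a solution with $\|\nu\|_2\le3\sqrt6K^3e^{10/\kappa}b\le1$. This solution does not depend on $s$ or $z$. $\square$

In the full model, the wide readout can amplify a very small change in attention. The next lemma is proved in Appendix A.

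**Lemma 9.** *Fix $0<\gamma<1/4$. Let $n=\lfloor d_m^{\gamma/2}\rfloor$, $d=16n$, $d_s=4$ and $R\ge d_m^{-1/4+\gamma}$. With probability $1-o(1)$ over $\theta^0$ as $d_m\to\infty$, the class $\mathcal F_R^{\theta^0}$ contains $n$-bit parities with amplitude $1/2$.*

### 4.4 Main result

**Theorem 10.** *Under Assumption 1, the following statements hold. Each upper bound also holds for SQ cost.*

*(a) **One head.** For every $A^0$, the class $\mathcal A_R$ can be learned to accuracy $\epsilon\in(0,1)$ from $O(e^{4R}/\epsilon^2)$ examples in time $e^{O(R)}\mathrm{poly}(d,d_s,1/\epsilon)$.*

*Conversely, let $A^0=0$. For every $p$ there is a $K$ such that, for all large $M$, some instance with $d,d_s,1/\epsilon\le M$ and $R=K\log M$ has SQ cost at least $M^p$. In particular, SQ cost $2^{o(R)}\mathrm{poly}(d,d_s,1/\epsilon)$ is impossible.*

*(b) **Pooling.** For every $A^0$, the class $\mathcal P_R$ can be learned to accuracy $\epsilon\in(0,1)$ in time $(2/\epsilon)^{O(1+R^2)}\mathrm{poly}(d,d_s)$.*

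*Conversely, let $A^0=0$ and $R_0\le R\le\epsilon^{-1/20}$, where $R_0$ is an absolute constant. Some instance with $d,d_s=O(R\log(1/\epsilon))$ has SQ cost at least $\epsilon^{-cR}$.*

*(c) **The full Transformer.** Fix $0<\gamma<1/4$. The following hold with probability $1-o(1)$ over the LeCun initialization as $d_m\to\infty$. If $d\le d_m$ and $R\le d_m^{-1/4-\gamma}$, then $\mathcal F_R^{\theta^0}$ can be learned to accuracy $o(1)$ in time $\mathrm{poly}(d_m,d_s)$.*

*Conversely, let $R\ge d_m^{-1/4+\gamma}$, $d=16\lfloor d_m^{\gamma/2}\rfloor$ and $d_s=4$. Then accuracy $1/16$ has SQ cost at least $\exp(c\,d_m^{\gamma/2})$.*

*Proof.* The upper bounds are Lemma 4 with $H=N$, Lemma 5, and Lemma 6 with $N=d_m^2$. The lower bounds follow from Lemma 3 with the choices below.

(a) Fix $k\ge15$ and take $r=\lfloor\log M/\log(k+1)\rfloor$ in Lemma 7, with $\epsilon=4^{-r-2}$. For large $M$ we have $d,d_s,1/\epsilon\le M$, and the radius $27k^2\log M$ suffices. The cost is at least
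$$2^{kr-1}-1\ge M^{k/(2\log_2(k+1))}.$$
Choose $k$ so that the exponent exceeds $p$. On these instances $2^{o(R)}=M^{o(1)}$, which gives the last claim.

(b) In Lemma 8, take $n=\lfloor R\log(1/\epsilon)/720\rfloor$ and $\kappa=R/(18n)$. If $R_0$ is large then $\epsilon$ is small, $\kappa\le1$, and $9\kappa n+6\le R$. Moreover,
$$\frac{b^2}4\ge\frac{\sqrt\epsilon}{256(n+1)^6}\ge\epsilon .$$
The cost is at least $2^{n-1}-1\ge\epsilon^{-cR}$.

(c) Apply Lemma 9. $\square$

The lower bounds in (a) and (b) extend to any $A^0$ after adding $\|A^0\|_F$ to the radius. Under LeCun initialization $\mathbb E\|A^0\|_F^2=1$, so the thresholds do not change.

**Corollary 11.** *Let $A^0=0$ and $R=R(M)$. Consider learning under Assumption 1 on all instances with $d,d_s,1/\epsilon\le M$. SQ cost $\mathrm{poly}(M)$ is achievable for $\mathcal A_R$ if and only if $R=O(\log M)$. It is achievable for $\mathcal P_R$ if and only if $R=O(1)$.*

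*Proof.* The first claim is Theorem 10(a). For the second, use Theorem 10(b). In its lower bound take $\epsilon=1/M$ and the smaller radius $\min(R,\log M)$. $\square$

The lower bounds extend to all algorithms under a hardness assumption. The fastest known LPN algorithm takes time $2^{O(n/\log n)}$ (Blum et al., 2003).

**Corollary 12.** *If LPN has no polynomial-time algorithm, then no polynomial-time algorithm learns the hard instances of Theorem 10(c). Suppose further that for no $\delta'>0$ can LPN be solved in time $2^{O(n^{1-\delta'})}$. Then, in the setting of Corollary 11 and for every $\delta>0$, time $\mathrm{poly}(M)$ is impossible for $\mathcal A_R$ with $R=(\log M)^{1+\delta}$, and for $\mathcal P_R$ with $R=(\log M)^\delta$.*

*Proof.* Use the second part of Lemma 3. In Lemma 9, $d_m$ is polynomial in $n$. In Lemma 7, take $k=\lfloor(\log M)^{\delta/2}\rfloor$ and $r$ as above. In Lemma 8, take $\epsilon=1/M$ and $n,\kappa$ as above. In the last two cases $n\ge(\log M)^{1+\delta/3}$ for large $M$, so $\mathrm{poly}(M)\le2^{O(n^{1/(1+\delta/3)})}$. $\square$

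Finally, no lazy model can reach the logarithmic threshold.

**Corollary 13.** *Let $A^0=0$ and $R_0\le R\le\epsilon^{-1/20}$. There is an input distribution, with $d,d_s=O(R\log(1/\epsilon))$, that has the following property. For every feature map $\Phi$ into the unit ball of a Hilbert space, there is an $f^*\in\mathcal A_R$ such that $\mathcal E(\langle w,\Phi\rangle)\le\epsilon$ implies $\|w\|\ge\epsilon^{-cR}$.*

*Proof.* Take the hard instance of Theorem 10(b), with $z$ uniform, and move a uniformly chosen token to the first position. The head with secret $s$ belongs to $\mathcal A_R$, and its average over this choice is $b\chi_s(z)$. Let $\bar\Phi(z)$ be the corresponding average of $\Phi$.

If the excess loss is at most $\epsilon\le b^2/4$, Jensen's inequality gives $\|\langle w,\bar\Phi\rangle-b\chi_s\|_{L^2}\le b/2$. Hence $\langle w,\mathbb E\chi_s\bar\Phi\rangle\ge b/2$. By Parseval's identity, some $s$ has $\|\mathbb E\chi_s\bar\Phi\|\le2^{-n/2}$. For this $s$ we get $\|w\|\ge\sqrt\epsilon\,2^{n/2}\ge\epsilon^{-cR}$, provided $R_0$ is large. $\square$

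### 4.5 Discussion

**Beyond the lazy regime.** At $R=\log(1/\epsilon)$, Lemma 4 learns a head in polynomial time. Corollary 13 shows that every linear model, including every tangent-kernel model, needs normalized weights of size $\exp(c\log^2(1/\epsilon))$. The gain comes from training the normalizer.

**Comparison with the bounded-drift analysis of Mwigo & Dasgupta.** Their Rademacher argument bounds the pooled class by a single-query class, so pooling costs nothing statistically. Corollary 11 shows that pooling lowers the efficiently learnable drift from logarithmic to constant.

They also treat a ball of constant radius as lazy, after setting $d=d_m$. The term $R^2\sqrt{d_m}/d$ in Lemma 6 and the construction in Lemma 9 show that this choice matters. When $d$ is a small power of $d_m$, even a ball of vanishing radius is hard to learn. This is a statement about the whole ball. A particular gradient trajectory may stay in a smaller region where the model is nearly linear.

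**Several heads.** Lemma 4 also covers an average of $J$ heads with a common query and total drift $R$. Use the tuples $(x_{j_1},\dots,x_{j_J})/\sqrt J$ as tokens, the value vector $(v_1,\dots,v_J)/\sqrt J$, and the block matrix whose $(h,h')$ block is $A_h$. The softmax factorizes over the heads, and the drift is $\sqrt JR$. So any fixed number of heads with logarithmic drift is learnable in polynomial time under Assumption 1.

## 5 Limitations

**Realizability.** Labels may be noisy, but their conditional mean must lie in the class. We do not prove an agnostic version of Lemma 4.

**Choice of student.** The students in Lemmas 4 and 5 are larger than the target and are parametrized differently. We do not show that gradient descent on the original softmax weights reaches these thresholds.

**Nature of the lower bounds.** They are worst-case over input distributions and unconditional only for SQ algorithms. For other algorithms, including exact single-example stochastic gradient descent, they rely on LPN and lose the factors shown in Corollary 12.

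**Remaining gaps.** The thresholds match, but the cost above them is not fully determined. For pooling, the exponent of $1/\epsilon$ lies between order $R$ and order $R^2$. For one head, the optimality of $2^{O(R)}$ uses sequences whose length is exponential in $R$. For length polynomial in $R$, Lemma 7 with $r=1$ gives the lower bound $2^{\Omega(\sqrt R)}$.

**Outlook.** All results concern one attention layer. The corresponding thresholds for deeper models are open.

## 6 Conclusion

We located the drift at which realizable, distribution-free SQ learning of a shallow Transformer stops being efficient. It is logarithmic for one softmax head and constant after average pooling. With a LeCun-initialized ReLU layer it is $d_m^{-1/4+o(1)}$, at fixed accuracy and in the worst case over input dimensions. Below each threshold, a stochastic gradient method has a true-loss bound that is known before training.

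## A Proof of Lemma 9

Write $m=d_m$ and $\kappa=m^{-1/4}$. Then $n^8=o(m)$ and $\kappa n\to0$. Each random event below has probability $1-o(1)$.

**A subspace on which the initial logits vanish.** Let $\Lambda=(d/m)W_K^{0\top}W_K^0$. Since $d/m\to0$, we have $\|\Lambda-I\|_2=o(1)$. Given $W_K^0$, we can write $A^0=\Lambda^{1/2}G/d$ with $G$ a standard Gaussian $d\times d$ matrix, and $\|G\|_2\le3\sqrt d$.

So the symmetric part of $\sqrt dA^0$ is within $o(1)$, in spectral norm, of the Wigner matrix $(G+G^\top)/(2\sqrt d)$. By the semicircle law, it has at least $d/4=4n$ positive and at least $4n$ negative eigenvalues.

Choose $n+2$ unit vectors one at a time. At each step, consider the subspace orthogonal to $u$, $A^0u$ and $A^{0\top}u$ for all earlier choices $u$. Its codimension is at most $3(n+1)<4n$, so the form $u^\top A^0u$ takes both signs on it. Choose a unit vector in it at which the form vanishes.

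This gives orthonormal vectors $a,a',u_1,\dots,u_n$ such that $x^\top A^0x'=0$ for all $x,x'$ in their span. They are independent of $W_V^0$ and $w_O^0$. For $z\in\{0,1\}^n$, write $\tilde z=\sum_iz_iu_i$.

**Moving the query matrix.** Use the four tokens
$$x_{e,e'}=\frac1{\sqrt3}\Big(\kappa n\,a+e\,a'+e'\frac{\tilde z}{\sqrt n}\Big),\qquad e,e'\in\{\pm1\}.$$
Let $\Delta=3\kappa\sqrt n\,a'\tilde s^\top$ and
$$W_Q=W_Q^0+\sqrt m\,W_K^0(W_K^{0\top}W_K^0)^{-1}\Delta .$$
Then $A=A^0+\Delta$, and $\|W_Q-W_Q^0\|_F\le2\sqrt d\,\|\Delta\|_F\le24\kappa n^{3/2}$.

A query with second index $e''$ gives the key $(e,e')$ the logit $\kappa ee''\langle s,z\rangle$. This does not depend on $e'$, so the $\tilde z$ components cancel. The attention output is exactly
$$h^{(\ell)}=\frac{\kappa n}{\sqrt3}(a+t_\ell a'),\qquad t_\ell=\frac{\tanh(\kappa\ell)}{\kappa n},\qquad\ell=e''\langle s,z\rangle\in\{-n,\dots,n\}.$$
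The points $t_\ell$ lie in $[-1,1]$ and, for large $m$, are at least $1/(2n)$ apart.

**Moving the output vector.** Let $F\in\mathbb R^{(2n+1)\times m}$ have rows $\sigma_r(W_V^0h^{(\ell)})^\top$. Then
$$F_{\ell k}=\frac{\kappa n}{\sqrt{3d}}(\alpha_k+\alpha_k't_\ell)_+,$$
where the $\alpha_k,\alpha'_k$ are independent standard Gaussians.

Let $\Gamma_{\ell\ell'}=\mathbb E(\alpha+\alpha't_\ell)_+(\alpha+\alpha't_{\ell'})_+$. For a vector $w$, put $p(t)=\sum_\ell w_\ell(t_\ell-t)_+$. Restrict the expectation to $\alpha'\in[1,2]$ and $\alpha=-\alpha't$ with $|t|\le2$. This gives
$$w^\top\Gamma w\ge c\int_{-2}^2p(t)^2\,dt .$$
Within distance $\eta=1/(4n)$ of $t_\ell$, the function $p$ is an affine function plus $w_\ell|t-t_\ell|/2$. The integral of $p^2$ over that interval is therefore at least $w_\ell^2\eta^3/24$. These intervals have disjoint interiors, so $\Gamma\succeq cn^{-3}I$.

The empirical version $\hat\Gamma$ over the $m$ neurons satisfies $\mathbb E\|\hat\Gamma-\Gamma\|_F^2=O(n^2/m)=o(n^{-6})$. Hence
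$$FF^\top=\frac{\kappa^2n^2m}{3d}\,\hat\Gamma\succeq\frac{c\kappa^2m}{n^2}I .$$
Also $\mathbb E\|Fw_O^0\|^2=O(\kappa^2n^2)=o(1)$. So there is a vector $w_O$ with $(Fw_O)_\ell=(-1)^\ell/2$ for every $\ell$ and
$$\|w_O-w_O^0\|\le\frac{Cn^{3/2}}{\kappa\sqrt m}.$$

Leave $W_K$ and $W_V$ at their initial values. Every query now outputs $\chi_s(z)/2$, and so does their average. The total drift is at most $Cn^{3/2}m^{-1/4}$, which is below $m^{-1/4+\gamma}$ for large $m$. None of the random events depends on $s$. $\square$
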